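\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\PC}{PC}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\begin{document}

\title[Learning along paths of finite length]{No-regret learning along paths of finite length\\ in monotone games}
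\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91A26, 90C33; secondary 47H05, 68Q32.}
\keywords{Monotone games; running length; dynamic regret; self-contracted curves; Nash equilibrium.}

\begin{abstract}
We show that a Nash equilibrium of any monotone game with Lipschitz gradients can be learned along a path of finite total length. The learning rule is an optimistic gradient method in which each player is tethered to an average of their own past states. It has no regret and uses only noisy observations of the player's own payoff gradient. The expected length is bounded in terms of the dimension, the diameter of the action space and the noise level, with no strictness, error bound or \L ojasiewicz assumption. With exact gradients, the Nash gaps of all stages have a finite sum, so even the players' dynamic regret is bounded independently of the horizon. Among bounds that do not depend on the dimension, the optimal length needed to reach an $\eps$-equilibrium is $\Theta(\sqrt{\log(1/\eps)})$, and the optimal dynamic regret of deterministic rules is $\Theta(\sqrt{\log n})$. Under variational stability alone, any such length bound is at least polynomial in $1/\eps$.
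\end{abstract}

\maketitle

%======================================================================
\section{Introduction}

A learning rule for a repeated game is usually judged by its regret and by whether the players' actions $X_1,X_2,\dotsc$ converge to equilibrium. Neither criterion says how much adjustment takes place on the way. Firms pay to change their output and network operators pay to reroute traffic, and a convergent sequence can accumulate an infinite amount of such changes.

To measure this, \citet{MZ19} introduced the \emph{running length} of play,
\begin{equation}\label{eq:length}
\ell_n=\sum_{k=1}^{n-1}\norm{X_{k+1}-X_k}.
\end{equation}
They proved that dual averaging with noisy gradients travels an expected distance $O(1/\eps^2)$ before it comes within $\eps$ of a strongly stable equilibrium. They contrasted this with the bounded length of gradient trajectories under a Kurdyka--\L ojasiewicz inequality, and argued that a bounded length should not be expected in their setting, where the noise persists at equilibrium. This leaves a basic question: \emph{can players who observe only noisy estimates of their own payoff gradients reach equilibrium, without regret, along a path of finite length?}

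\subsection*{Summary of contributions}
Noise is the lesser obstacle, since it can be averaged out while an action is held fixed. The harder one is rotation. A game need not have a potential, and play can spiral around an equilibrium. Even with exact gradients, dual averaging has infinite length in a strictly monotone polynomial game on the square (Proposition~\ref{prop:DA}).

Our first contribution is a positive answer in every monotone game with Lipschitz gradients (Theorem~\ref{thm:main} and Corollary~\ref{cor:noise}). If the action space has dimension $d$ and diameter $D$, the noise has variance $\sigma^2$ and the step-size parameter is $\gamma$, then play converges almost surely to a Nash equilibrium and
\[
\ex[\ell_\infty]=O\bigl(K_d\,(D+\gamma\sigma)\bigr),
\qquad K_d=(13\sqrt d)^{d}.
\]
No condition number of the game appears, and the equilibria may form a continuum. The length remains finite if players observe only noisy payoffs (Corollary~\ref{cor:bandit}).

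Our second contribution concerns exact feedback. With a constant step-size, the Nash gap at stage $n$ is $O(1/n)$ and the gaps are also \emph{summable} (Corollary~\ref{cor:exact}). Thus a player who could have best-responded at every stage would have gained only a bounded amount over the infinite horizon. This replaces the $O(\log n)$ dynamic regret bound of \citet{CZ23} with a constant.

Our third contribution is a set of lower bounds (Section~\ref{sec:lower}). In the two results above, $K_d$ can be replaced by $\sqrt{\log n}$ over the first $n$ updates. We show that these dimension-free bounds are optimal, even for a central planner. In particular, some dependence on $d$ is unavoidable over an infinite horizon. If monotonicity is relaxed to variational stability, the dimension-free length needed to reach an $\eps$-equilibrium rises from $\Theta(\sqrt{\log(1/\eps)})$ to $\Omega(1/\sqrt\eps)$.

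The main idea is to compare the players' state with their own \emph{future} states, and not only with an equilibrium. In a monotone game, a method that approaches every equilibrium also approaches every approximate equilibrium, up to an error. If the method is fast enough, its later iterates are accurate enough to serve as reference points. The trajectory then nearly approaches each of its own future points. We prove that bounded sequences with this property are rectifiable, even though the errors are as large as the steps themselves (Proposition~\ref{prop:geometry}).

\subsection*{Related work}
Bounded gradient trajectories of a convex function on $\R^d$ have finite length, even when the Kurdyka--\L ojasiewicz inequality \citep{BDLM10} fails. The reason is that they are \emph{self-contracted}: the distance to each future point is nonincreasing \citep{MP91,DDDL15}. See \citet{GBR21} for gradient descent and \citet{DDD19} for a relaxed notion that we use below. Trajectories of monotone fields are not self-contracted in general. A planner who sees all gradients could instead chase the nested convex sets that they cut out \citep{FL93,BKLLS20}, but individual players do not know these sets.

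Our rule is assembled from known parts. Its gradient step is the optimistic step of \citet{Pop80} and \citet{RS13}, and the proof of Lemma~\ref{lem:tracking} adapts the last-iterate analyses of \citet{COZ22}, \citet{GTG22} and \citet{CZ23}. Anchoring goes back to \citet{Hal67} and gives $O(1/n)$ rates for monotone problems \citep{YR21,CZ23}. Anchors that follow the iterates appear in \citet{GP23} and \citet{ACS23}, and are closely related to the fast optimistic methods of \citet{BCN22} and \citet{SNB23}. Methods of this last type satisfy estimates of the form $\sum_n n\,r_n^2<\infty$ for their residuals $r_n$. Such an estimate gives $\sum_{k\le n}r_k=O(\sqrt{\log n})$, and our dimension-free upper bound arises in the same way. It does not give summability, which is the main point of this paper.

Bounded \emph{external} regret is known in variationally stable games \citep{HAM21} and in general finite games \citep{LFO26,ALM26}. It compares play with one fixed action and controls neither the length nor the sum of the gaps. Both are finite whenever convergence is linear, as under an error bound \citep{Tse95,WLZL21}, but the constants then depend on the conditioning of the game. Last-iterate rates under noise are an active subject \citep{KA26,ZLS26}, and we do not try to optimize them. We know of no earlier decentralized rule with finite length, or with bounded dynamic regret, in all smooth monotone games.

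\subsection*{Notation}
Norms are Euclidean unless stated otherwise. We write $\Pi$ for the projection onto the action space $\X$, and $\PC(x)=\{c:\ip{c}{p-x}\le0\text{ for all }p\in\X\}$ for the polar cone at $x\in\X$. Recall that $y-\Pi(y)\in\PC(\Pi(y))$. The letter $C$ denotes a positive constant that may change from line to line and depends at most on the parameter $\eta$ of Section~\ref{sec:feedback}.

%======================================================================
\section{Monotone games and running length}

\subsection{Basic definitions and examples}
Each player $i=1,\dotsc,N$ chooses an action in a compact convex set $\X_i\subset\R^{d_i}$. The action space $\X=\prod_i\X_i$ lies in $\R^d$, where $d=\sum_i d_i$, and has diameter $D$. Player $i$ has payoff $u_i\colon\X\to\R$ and individual gradient $v_i=\nabla_{x_i}u_i$. We assume throughout that $v=(v_1,\dotsc,v_N)$ is $L$-Lipschitz. The game is \emph{monotone} if
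\begin{equation}\label{eq:MC}\tag{MC}
\ip{v(x')-v(x)}{x'-x}\le0\quad\text{for all }x,x'\in\X.
\end{equation}
Equality is allowed for $x\ne x'$. Monotonicity implies that the game is \emph{concave}, that is, each $u_i$ is concave in $x_i$.

\begin{example}
Concave-convex zero-sum games and games with a concave potential are monotone. So are the mixed extensions of finite two-player zero-sum games, although these never satisfy \eqref{eq:MC} strictly.
\end{example}

\begin{example}\label{ex:weights}
Following \citet{Ros65}, one may require \eqref{eq:MC} for a weighted inner product $\sum_i w_i\ip{x_i}{y_i}$ with $w_i>0$. The weights do not affect the projection $\Pi$, and hence do not affect our learning rule. Theorem~\ref{thm:main} therefore applies, with all quantities measured in the weighted norm. This covers every linear Cournot game, where $v_i(x)=a_i-b_ix_i-\sum_jb_jx_j$ with $b_i>0$: take $w_i=b_i$.
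\end{example}

\subsection{Nash equilibrium}
We use two measures of disequilibrium, the \emph{Nash gap} and the \emph{residual}:
\[
\Gap(x)=\max_{p\in\X}\ip{v(x)}{p-x},
\qquad
\res(x)=\min_{c\in\PC(x)}\norm{v(x)-c}.
\]
By the definition of the polar cone, $\ip{v(x)}{p-x}\le\res(x)\norm{p-x}$ for $p\in\X$. In a concave game it follows that
\begin{equation}\label{eq:gap}
\sum_i\Bigl[\max_{p_i\in\X_i}u_i(p_i;x_{-i})-u_i(x)\Bigr]\le\Gap(x)\le D\res(x).
\end{equation}
The Nash equilibria of a concave game are the zeros of either measure, and at least one exists \citep{Ros65}. In a monotone game we also have
\begin{equation}\label{eq:approx}
\ip{v(x)}{x-p}\le\ip{v(p)}{x-p}\le\res(p)\norm{x-p}\quad\text{for all }x,p\in\X.
\end{equation}
For comparison, \citet{MZ19} call $x^*$ \emph{globally variationally stable} if $\ip{v(x)}{x-x^*}<0$ for all $x\neq x^*$. This says that $v$ points towards the equilibrium. Inequality \eqref{eq:approx} says that $v$ also nearly points towards every approximate equilibrium.

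\subsection{Running length}
If the total length $\ell_\infty$ in \eqref{eq:length} is finite, play converges. The converse fails for the standard no-regret method. Recall that \emph{dual averaging} with exact feedback is the recursion
\[
X_n=\argmax_{x\in\X}\{\ip{y_n}{x}-h(x)\},\qquad y_{n+1}=y_n+\gamma_nv(X_n),
\]
where $h=\sum_ih_i$ is continuous and strongly convex, $\gamma_n>0$ and $\sum_n\gamma_n=\infty$.

\begin{proposition}\label{prop:DA}
Consider the strictly monotone game $u_1=-u_2=x_1x_2-x_1^4/4+x_2^4/4$ on $[-1,1]^2$. If $h$ is $C^2$ near the origin, then dual averaging has $\ell_\infty=\infty$, unless $X_n=0$ for some $n$.
\end{proposition}

The proof is in Appendix~\ref{app}.

%======================================================================
\section{Learning with a tether}

Play proceeds in \emph{rounds} $n=1,2,\dotsc$. In round $n$ the players use the profile $X_n$, and player $i$ obtains an estimate $V_{i,n}$ of $v_i(X_n)$. Each player also keeps a state $Y_{i,n}$ and a weighted average $Z_{i,n}$ of past states. Starting from any $X_1=Y_1=Z_1\in\X$, the \emph{tethered optimistic gradient} rule is
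\begin{equation}\label{eq:TOG}\tag{TOG}
\begin{aligned}
B_n&=Y_n+\beta_n(Z_n-Y_n),&\qquad X_{n+1}&=\Pi(B_n+\gamma_nV_n),\\
Z_{n+1}&=Z_n-\beta_n(Z_n-Y_n),&Y_{n+1}&=\Pi(B_n+\gamma_nV_{n+1}).
\end{aligned}
\end{equation}
The left column pulls the state and its average towards each other. The right column is an optimistic gradient step. All these points lie in $\X$, and each player can compute their own components from their own feedback. We take
\begin{equation}\label{eq:parameters}
\beta_n=\frac4{n+7},\qquad\gamma_n=\gamma\beta_n^{\,b},\qquad 0\le b\le\frac12,\qquad0<\gamma\le\frac1{8L}.
\end{equation}
Write $U_n=Z_n-Y_n$ for the extension of the tether and $\lambda_n=\beta_n/\gamma_n$ for its stiffness. The following bounds are elementary:
\begin{equation}\label{eq:lambda}
\frac{n+7}{n+8}\le\frac{\lambda_{n+1}}{\lambda_n}\le1,
\qquad
\frac{\gamma n^{1-b}}4\le\frac1{\lambda_n}\le2\gamma n^{1-b},
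\qquad
\sum_{k<n}\gamma_k\le\frac8{\lambda_n}.
\end{equation}

\subsection{Feedback and uncertainty}\label{sec:feedback}
Let $\xi_n=V_n-v(X_n)$. Our analysis is pathwise and allows arbitrary errors. For a fixed $\eta\in(0,1]$, we measure them by
\begin{equation}\label{eq:Xi}
\Xi^2=\gamma^2\sum_{n=1}^\infty n^{2-2b+2\eta}\norm{\xi_n}^2.
\end{equation}

With exact feedback, a round is one stage of the game and $\Xi=0$. For noisy feedback we use the model of \citet{MZ19}: at each stage $t$, the players observe their gradients up to an error $\zeta_t$ such that, given the history $\mathcal F_t$ before the observation,
\begin{equation}\label{eq:noise}\tag{H}
\ex[\zeta_t\mid\mathcal F_t]=0,\qquad\ex[\norm{\zeta_t}^2\mid\mathcal F_t]\le\sigma^2.
\end{equation}
Round $n$ then consists of $m_n=\lceil n^\mu\rceil$ stages, for some $\mu\ge0$. The players hold $X_n$ fixed during the round and let $V_n$ be the mean of their observations, so that $\ex\norm{\xi_n}^2\le\sigma^2/m_n$. The total length is the same whether it is counted in rounds or in stages.

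\subsection{Regret}
The following estimate is standard apart from the tether, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Let $p\in\X$ and $H_n(p)=\norm{Y_n-p}^2+\norm{Z_n-p}^2$. For arbitrary vectors $V_n$,
\begin{align*}
H_{n+1}(p)\le H_n(p)&-\beta_n\norm{U_n}^2-\norm{X_{n+1}-B_n}^2-\tfrac12\norm{X_{n+1}-Y_{n+1}}^2\\
&+2\gamma_n\ip{V_{n+1}}{X_{n+1}-p}+2\gamma_n^2\norm{V_{n+1}-V_n}^2.
\end{align*}
The same inequality holds for the components of each single player.
\end{lemma}

\begin{proposition}\label{prop:regret}
Suppose that a player uses \eqref{eq:TOG} with $b>0$ against an arbitrary sequence of concave payoff functions with uniformly bounded gradients, and that the feedback satisfies \eqref{eq:noise}. Then the player's expected regret after $T$ stages is $O(T^{1-b/(1+\mu)})$. In particular, it is $O(\sqrt T)$ if $b=1/2$ and $\mu=0$.
\end{proposition}

\begin{proof}
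Drop the player index, and let stage $T$ belong to round $k$, so $T\asymp km_k\asymp k^{1+\mu}$. Rounds $1$ and $k$ contribute $O(m_k)$. For the other rounds, bound the regret by its linearization and replace the true gradients with the observed ones. By \eqref{eq:noise}, this costs at most $D\sigma\sqrt T$ in expectation. Now multiply the inequality of Lemma~\ref{lem:step} by the nondecreasing weights $m_{n+1}/(2\gamma_n)$ and sum. Since $0\le H_n\le2D^2$, we get
\[
\max_p\sum_{n=2}^{k-1}m_n\ip{V_n}{p-X_n}\le\frac{D^2m_k}{\gamma_k}+m_k\sum_{n<k}\gamma_n\norm{V_{n+1}-V_n}^2.
\]
The right-hand side has expectation $O(m_k(k^b+k^{1-b}))=O(Tk^{-b})$.
\end{proof}

%======================================================================
\section{Convergence analysis}

We first state the main theorem and its consequences. Sections~\ref{sec:tracking} and~\ref{sec:energy} show that the states nearly approach every approximate equilibrium. Section~\ref{sec:geometry} contains the geometric argument, and Section~\ref{sec:proof} combines the two.

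\subsection{Finite length and summable gaps}
Recall that $K_d=(13\sqrt d)^d$.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:TOG} is run in a monotone game with the parameters \eqref{eq:parameters}, and that $\Xi<\infty$. Then, for all $n\ge2$,
\begin{gather}
\ell_n+\sum_{k=2}^n\gamma_k\res(X_k)\le C(D+\Xi)\min\bigl\{K_d,\sqrt{\log n}\bigr\},\label{eq:main}\\
\res(X_n)\le\frac{C(D+\Xi)}{\gamma n^{1-b}}.\label{eq:rate}
\end{gather}
In particular, $\ell_\infty<\infty$ and $X_n$ converges to a Nash equilibrium.
\end{theorem}

\begin{corollary}\label{cor:noise}
Suppose that the feedback satisfies \eqref{eq:noise} and that $\mu=3-2b+3\eta$. Then, in every monotone game, play converges almost surely to a Nash equilibrium and
\[
\ex[\ell_\infty]\le CK_d(D+\gamma\sigma).
\]
The expected Nash gap at stage $t$ is $O(t^{-(1-b)/(1+\mu)})$. If $b>0$, the rule also has no regret against arbitrary opponents.
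\end{corollary}

\begin{proof}
We have $\ex[\Xi^2]\le\gamma^2\sigma^2\sum_nn^{-1-\eta}$. Apply Theorem~\ref{thm:main}, \eqref{eq:gap} and Proposition~\ref{prop:regret}.
\end{proof}

\begin{corollary}\label{cor:exact}
Suppose that the feedback is exact, $b=0$ and $\gamma=1/(8L)$. Then, in every monotone game and for all $n\ge2$,
\[
\Gap(X_n)\le\frac{CLD^2}n,
\qquad
\sum_{k=2}^n\Gap(X_k)\le CLD^2\min\bigl\{K_d,\sqrt{\log n}\bigr\}.
\]
Consequently, the players' total dynamic regret satisfies
\[
\sum_{n=2}^\infty\sum_i\Bigl[\max_{p_i\in\X_i}u_i(p_i;X_{-i,n})-u_i(X_n)\Bigr]\le CK_dLD^2.
\]
\end{corollary}

\begin{proof}
Take $\Xi=0$ in Theorem~\ref{thm:main} and use \eqref{eq:gap}.
\end{proof}

\begin{remark}
With $b=0$, the usual safeguard gives $O(\sqrt n)$ regret against arbitrary opponents. Player $i$ adds up the observable quantities $\max_{p_i}\ip{V_{i,k}}{p_i-X_{i,k}}$ for $k\ge2$, and switches to online gradient ascent if the sum ever exceeds the bound $CLD^2\sqrt{\log n}$ above. When everyone follows the rule, no switch occurs.
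\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} applies to any Lipschitz field satisfying \eqref{eq:MC} on a compact convex set. If $\Phi\colon\X\to\X$ is nonexpansive, take $v=\Phi-\mathrm{id}$, for which $\norm{\Phi(x)-x}\le\res(x)$. We obtain one iteration, with coefficients independent of $\Phi$ and $d$, such that $\sum_n\norm{\Phi(X_n)-X_n}\le CK_dD$. The optimal dimension-free bound on a single residual is of order $1/n$ \citep{PR22}, which is not summable.
\end{remark}

\subsection{The tracking error}\label{sec:tracking}
The two projections in \eqref{eq:TOG} provide the polar vectors
\[
c_{n+1}=V_{n+1}-\frac{Y_{n+1}-B_n}{\gamma_n}\in\PC(Y_{n+1}),
\quad
c'_{n+1}=V_n-\frac{X_{n+1}-B_n}{\gamma_n}\in\PC(X_{n+1}).
\]
For $n\ge2$, define
\[
g_n=v(Y_n)-c_n,\quad r_n=g_n+\lambda_nU_n,\quad e_n=V_n-v(Y_n),\quad\delta_n=\frac{X_n-Y_n}{\gamma_{n-1}}.
\]
Here $r_n$ is the net force exerted on the state by the game and the tether. We set
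\[
P_n=\lambda_n^{-2}\bigl(\norm{r_n}^2+2\norm{e_n}^2+\tfrac18\norm{\delta_n}^2\bigr).
\]

\begin{lemma}\label{lem:tracking}
For all $n\ge2$,
\[
P_{n+1}\le(1-\beta_n/2)P_n+6\beta_n\norm{U_n}^2+14\lambda_{n+1}^{-2}\norm{\xi_{n+1}}^2.
\]
\end{lemma}

\begin{proof}
Write $\Delta=g_{n+1}-g_n$, $r^+=r_n+\Delta$, $e=e_{n+1}$ and $\delta=\delta_{n+1}$. Since $g_k+e_k=V_k-c_k$, the definitions give
\begin{equation}\label{eq:identities}
Y_{n+1}-Y_n=\gamma_n(r^++e),\qquad c_n-c'_{n+1}=\delta+\Delta+e-e_n.
\end{equation}
Moreover,
\[
\ip{\Delta}{Y_{n+1}-Y_n}\le\ip{c_n}{Y_{n+1}-Y_n}\le\ip{c_n-c'_{n+1}}{Y_{n+1}-X_{n+1}}.
\]
The first inequality uses \eqref{eq:MC} and $c_{n+1}\in\PC(Y_{n+1})$. The second uses $c_n\in\PC(Y_n)$ and $c'_{n+1}\in\PC(X_{n+1})$. By \eqref{eq:identities}, this reads
\[
\ip{\Delta}{r^++e}\le-\ip{\delta+\Delta+e-e_n}{\delta}.
\]
Now $2\ip{\Delta}{r^+}=\norm{r^+}^2-\norm{r_n}^2+\norm\Delta^2$ and $\norm\Delta^2+2\ip{\Delta}{e+\delta}\ge-\norm{e+\delta}^2$. Therefore
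\begin{equation}\label{eq:rplus}
\norm{r^+}^2-\norm{r_n}^2\le\norm e^2-\norm\delta^2+2\ip{e_n}{\delta}\le\norm e^2-\tfrac12\norm\delta^2+2\norm{e_n}^2.
\end{equation}

We next account for the change in the tether. Put $\alpha=\gamma_n\lambda_{n+1}$, so that $\beta_{n+1}\le\alpha\le\beta_n\le1/2$. Since $U_{n+1}=(1-\beta_n)U_n-\gamma_n(r^++e)$, we have
\[
r_{n+1}=(1-\alpha)r^+-\alpha e-\bigl[\lambda_n-(1-\beta_n)\lambda_{n+1}\bigr]U_n.
\]
By \eqref{eq:lambda}, the bracket lies between $0$ and $5\lambda_n/(n+8)\le\frac54\alpha\lambda_n$. Convexity of the squared norm then gives
\[
\norm{r_{n+1}}^2\le(1-\alpha)\norm{r^+}^2+2\alpha\norm e^2+4\alpha\lambda_n^2\norm{U_n}^2.
\]
Using $\alpha\le1/2$ and then \eqref{eq:rplus}, we obtain
\begin{align*}
\lambda_{n+1}^2P_{n+1}
&\le(1-\alpha)\bigl(\norm{r^+}^2+6\norm e^2+\tfrac14\norm\delta^2\bigr)+4\beta_n\lambda_n^2\norm{U_n}^2\\
&\le(1-\alpha)\bigl(\lambda_n^2P_n+7\norm e^2-\tfrac14\norm\delta^2\bigr)+4\beta_n\lambda_n^2\norm{U_n}^2.
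\end{align*}
Lipschitz continuity yields $\norm e\le\norm\delta/8+\norm{\xi_{n+1}}$, so $7\norm e^2-\frac14\norm\delta^2\le14\norm{\xi_{n+1}}^2$. It remains to divide by $\lambda_{n+1}^2$ and to note that $4(9/8)^2\le6$ and
\[
(1-\alpha)\frac{\lambda_n^2}{\lambda_{n+1}^2}\le\frac{(n+4)(n+8)}{(n+7)^2}\le\frac{n+5}{n+7}=1-\frac{\beta_n}2.\qedhere
\]
\end{proof}

\subsection{Approaching approximate equilibria}\label{sec:energy}
For $n\ge2$, define the \emph{scale} of the process by
\[
S_n=\bigl(\norm{U_n}^2+P_n\bigr)^{1/2}+\Xi n^{-\eta}.
\]
We will see that it bounds, up to a constant, the distance travelled between rounds $n$ and $2n$. Directly from the definitions,
\begin{equation}\label{eq:small}
\res(Y_n)\le\norm{g_n}\le2\lambda_nS_n,\qquad\norm{e_n}\le\lambda_nS_n,\qquad\norm{X_n-Y_n}\le3\beta_{n-1}S_n.
\end{equation}

\begin{proposition}\label{prop:energy}
Let $p\in\X$ and $2\le m\le k$, and put $A_{m,k}=\sum_{n=m}^{k-1}S_n^2/n$. Then
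\begin{align}
S_k+A_{m,k}^{1/2}&\le C\bigl(\norm{Y_m-p}+S_m+\res(p)/\lambda_k\bigr),\label{eq:coarse}\\
\bigl(\norm{Y_k-p}^2+\tfrac1{192}A_{m,k}\bigr)^{1/2}&\le\norm{Y_m-p}+C\bigl(S_m+S_k+\res(p)/\lambda_k\bigr).\label{eq:fine}
\end{align}
\end{proposition}

Two features of \eqref{eq:fine} matter later. The coefficient of $\norm{Y_m-p}$ is exactly $1$, and the error involves the scale only at the two endpoints.

\begin{proof}
Consider the energy
\[
E_n=H_n(p)+\tfrac12\norm{X_n-Y_n}^2+\tfrac1{24}P_n.
\]
Its square root is the norm of $(Y_n-p,\,Z_n-p,\,(X_n-Y_n)/\sqrt2,\,\sqrt{P_n/24})$. Hence
\begin{equation}\label{eq:compare}
\bigl|\sqrt{E_n}-\sqrt2\,\norm{Y_n-p}\bigr|\le CS_n,\qquad S_n\le C\sqrt{E_n}+\Xi n^{-\eta}.
\end{equation}

We bound the last two terms in Lemma~\ref{lem:step}. By \eqref{eq:approx} and $\norm{X_{n+1}-p}\le2\sqrt{E_{n+1}}$, the first is at most $a_n\sqrt{E_{n+1}}$, where
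\[
a_n=4\gamma_n\bigl(\res(p)+\norm{\xi_{n+1}}\bigr).
\]
Since $X_{n+1}-X_n=(X_{n+1}-B_n)+\beta_nU_n+(Y_n-X_n)$ and $\gamma_nL\le1/8$, the second is at most
\[
\tfrac{10}{64}\bigl(\norm{X_{n+1}-B_n}^2+\beta_n^2\norm{U_n}^2+\norm{X_n-Y_n}^2\bigr)+10\gamma_n^2\bigl(\norm{\xi_n}^2+\norm{\xi_{n+1}}^2\bigr).
\]
Adding $1/24$ times the inequality of Lemma~\ref{lem:tracking} gives
\begin{equation}\label{eq:descent}
E_{n+1}+\frac{\beta_n}{48}\bigl(\norm{U_n}^2+P_n\bigr)\le E_n+a_n\sqrt{E_{n+1}}+\chi_n,
\end{equation}
where $\chi_n=11(\lambda_n^{-2}\norm{\xi_n}^2+\lambda_{n+1}^{-2}\norm{\xi_{n+1}}^2)$. By \eqref{eq:lambda}, \eqref{eq:Xi} and the Cauchy--Schwarz inequality,
\[
\sum_{n\ge m}\chi_n\le C\Xi^2m^{-2\eta},
\qquad
\sum_{n\ge m}\gamma_n\norm{\xi_{n+1}}\le\sum_{n\ge m}\beta_n\frac{\norm{\xi_{n+1}}}{\lambda_{n+1}}\le C\Xi m^{-\eta}.
\]

For $j\ge m$, let
\[
G_j=E_j+\sum_{n=m}^{j-1}\frac{\beta_n}{48}\bigl(\norm{U_n}^2+P_n\bigr)+\sum_{n\ge j}\chi_n.
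\]
Then \eqref{eq:descent} says that $G_{j+1}\le G_j+a_j\sqrt{G_{j+1}}$, which implies $\sqrt{G_{j+1}}\le\sqrt{G_j}+a_j$. Summing and using \eqref{eq:lambda}, we find
\[
\sqrt{G_k}\le\sqrt{E_m}+C\bigl(\Xi m^{-\eta}+\res(p)/\lambda_k\bigr).
\]
Finally, $\beta_n\ge1/(2n)$ and $\sum_{n\ge m}n^{-1-2\eta}\le Cm^{-2\eta}$. The triangle inequality in $\ell^2$ thus gives
\[
\bigl(E_k+\tfrac1{96}A_{m,k}\bigr)^{1/2}\le\sqrt{E_m}+C\bigl(S_m+\res(p)/\lambda_k\bigr).
\]
Both claims now follow from \eqref{eq:compare}.
\end{proof}

\subsection{Nearly self-contracted sequences}\label{sec:geometry}
We begin with a discrete form of the rectifiability theorem of \citet{DDD19}, whose argument goes back to \citet{MP91}. A proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:curves}
Let $q_1,\dotsc,q_J\in\R^d$ have diameter at most $D$, and suppose that
\begin{equation}\label{eq:curves}
\norm{q_k-q_j}\le\norm{q_i-q_j}+\frac1{2d}\norm{q_i-q_k}\quad\text{whenever }i<k<j.
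\end{equation}
Then $\sum_i\norm{q_{i+1}-q_i}\le16\sqrt d\,(12\sqrt d)^dD$.
\end{lemma}

This lemma requires a small relative error, while the constant in \eqref{eq:fine} is large. The next result shows that the dissipation term on the left of \eqref{eq:fine} compensates for an arbitrary constant.

\begin{proposition}\label{prop:geometry}
Let $x_1,\dotsc,x_J\in\R^d$ have diameter at most $D$, let $s_1,\dotsc,s_J\ge0$, and let $M\ge1$. Suppose that
\begin{equation}\label{eq:nearly}
\Bigl(\norm{x_k-x_j}^2+\sum_{l=i}^ks_l^2\Bigr)^{1/2}\le\norm{x_i-x_j}+M(s_i+s_k)\quad\text{whenever }i\le k\le j.
\end{equation}
Then $\sum_ls_l\le C_0M^8K_d\,(D+\max_ls_l)$ for an absolute constant $C_0$.
\end{proposition}

\begin{proof}
We cut the sequence at indices where $s$ is small relative to the dissipation on both sides, and apply Lemma~\ref{lem:curves} to the cut points. Write $s[i,k]=(\sum_{l=i}^ks_l^2)^{1/2}$, and set $\theta=1/(8Md)$ and $W=\lceil4/\theta^4\rceil$.

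\emph{Step 1: peaks.}
Call $l$ a \emph{peak} if $s_j\le2^{|j-l|/W}s_l$ for all $j$. Given $j$, choose $l$ to maximize $2^{-|j-l|/W}s_l$. Then $s_j\le2^{-|j-l|/W}s_l$, and $l$ is a peak by the triangle inequality. Since $\sum_{m\in\mathbb Z}2^{-|m|/W}\le4W$, the peaks carry at least a fraction $1/(4W)$ of $\sum_js_j$. Keep only the peaks $l_1<\dots<l_R$ in the residue class modulo $2W+1$ that carries the largest part of this. Then
\begin{equation}\label{eq:peaks}
\sum_js_j\le12W^2\sum_{a=1}^Rs_{l_a},\qquad l_{a+1}-l_a>2W.
\end{equation}

\emph{Step 2: cuts.}
For each $a<R$, there is an index $k'\in(l_a,l_a+W]$ with $s_{k'}\le\theta\,s[l_a,k']$. This is clear if some index in the range has $s_{k'}\le\theta s_{l_a}$. Otherwise
\[
s[l_a,l_a+W]\ge\theta\sqrt W\,s_{l_a}\ge2s_{l_a}/\theta\ge s_{l_a+W}/\theta,
\]
where the last step holds because $l_a$ is a peak, and we take $k'=l_a+W$. By symmetry, there is $k''\in[l_{a+1}-W,l_{a+1})$ with $s_{k''}\le\theta\,s[k'',l_{a+1}]$. Let $k_a$ be whichever of $k'$ and $k''$ has the smaller value of $s$. Since $k'\le k_a\le k''$, we get
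\begin{equation}\label{eq:cuts}
s_{k_a}\le\theta\min\bigl\{s[l_a,k_a],\,s[k_a,l_{a+1}]\bigr\}.
\end{equation}

\emph{Step 3: the cut points.}
Let $i<k$ be any two of the indices $k_a$. By \eqref{eq:cuts}, we have $M(s_i+s_k)\le s[i,k]/(4d)$. Taking $j=k$ in \eqref{eq:nearly} then shows that
\begin{equation}\label{eq:chord}
s[i,k]\le2\norm{x_i-x_k}.
\end{equation}
Hence $M(s_i+s_k)\le\norm{x_i-x_k}/(2d)$, and by \eqref{eq:nearly} the points $q_a=x_{k_a}$ satisfy \eqref{eq:curves}. For $1<a<R$, \eqref{eq:chord} also gives $s_{l_a}\le2\norm{q_a-q_{a-1}}$. Lemma~\ref{lem:curves} therefore yields
\[
\sum_{a=1}^Rs_{l_a}\le2\max_ls_l+32\sqrt d\,(12\sqrt d)^dD.
\]
The claim follows from \eqref{eq:peaks}, because $W\le5(8Md)^4$ and $d^{17/2}(12/13)^d$ is bounded.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:energy} with three reference points: a past state, an equilibrium and a future state.

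\emph{Step 1: a past state.}
Take $p=Y_m$ in \eqref{eq:coarse}. By \eqref{eq:small} and $\lambda_k\le\lambda_m$,
\begin{equation}\label{eq:quasi}
\lambda_kS_k\le C\lambda_mS_m\quad\text{for }2\le m\le k.
\end{equation}
In particular,
\begin{equation}\label{eq:doubling}
S_k\le CS_m\quad\text{for }2\le m\le k\le2m.
\end{equation}
Let $n\ge2$. We have $B_n-Y_n=\beta_nU_n$ and $Y_{n+1}-B_n=\gamma_n(g_{n+1}+e_{n+1})$. By \eqref{eq:small} and \eqref{eq:doubling}, the five points $X_n$, $Y_n$, $B_n$, $X_{n+1}$, $Y_{n+1}$ are thus within $C\beta_nS_n$ of one another. Since $L\le1/\gamma_n$, it follows that
\begin{equation}\label{eq:played}
\begin{aligned}
\res(X_{n+1})&\le\norm{v(X_{n+1})-c'_{n+1}}\\
&\le L\norm{X_{n+1}-Y_n}+\norm{e_n}+\norm{X_{n+1}-B_n}/\gamma_n\le C\lambda_nS_n.
\end{aligned}
\end{equation}
In the same way, $\res(X_2)\le LD+\norm{\xi_1}+D/\gamma_1\le C(D+\Xi)/\gamma$. The left-hand side of \eqref{eq:main} is therefore at most
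\begin{equation}\label{eq:reduction}
C(D+\Xi)+C\sum_{k=2}^{n-1}\frac{S_k}k.
\end{equation}

\emph{Step 2: an equilibrium.}
We have $\norm{U_2}\le D$ and $\norm{e_2}\le LD+\norm{\xi_2}$, and both $\norm{\delta_2}$ and $\norm{g_2+e_2}$ are at most $D/\gamma_1$. Hence $S_2\le C(D+\Xi)$. Taking $m=2$ and a Nash equilibrium $p$ in \eqref{eq:coarse}, we get
\begin{equation}\label{eq:square}
\sup_{k\ge2}S_k+\Bigl(\sum_{k\ge2}\frac{S_k^2}k\Bigr)^{1/2}\le C(D+\Xi).
\end{equation}
Together with \eqref{eq:played}, this proves \eqref{eq:rate}. By the Cauchy--Schwarz inequality, it also bounds \eqref{eq:reduction} by $C(D+\Xi)\sqrt{\log n}$.

\emph{Step 3: a future state.}
Let $2\le m\le k\le j$. By \eqref{eq:small} and \eqref{eq:quasi}, we have $\res(Y_j)\le2\lambda_jS_j\le C\lambda_kS_k$. So \eqref{eq:fine} with $p=Y_j$ becomes
\begin{equation}\label{eq:future}
\bigl(\norm{Y_k-Y_j}^2+\tfrac1{192}A_{m,k}\bigr)^{1/2}\le\norm{Y_m-Y_j}+C(S_m+S_k).
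\end{equation}
We sample at dyadic times. For $l\ge1$, put $x_l=Y_{2^l}$ and $s_l=\kappa S_{2^l}$. By \eqref{eq:doubling}, we can choose $\kappa\in(0,1]$, depending only on $\eta$, such that
\[
s_{l+1}^2\le\tfrac1{192}A_{2^l,2^{l+1}},
\qquad
\sum_{2^l\le k<2^{l+1}}\frac{S_k}k\le Cs_l.
\]
The first inequality and \eqref{eq:future} give \eqref{eq:nearly} with $M\le C$; the term $s_i^2$ in the sum is covered by increasing $M$ by $1$. Apply Proposition~\ref{prop:geometry} to each finite initial segment, and use \eqref{eq:square} to bound $\max_ls_l$. This gives
\[
\sum_{k\ge2}\frac{S_k}k\le C\sum_{l\ge1}s_l\le CK_d(D+\Xi),
\]
which completes the proof of \eqref{eq:main}.

A sequence of finite length converges. Since $\Gap$ is continuous and $\Gap(X_n)\to0$, the limit is a Nash equilibrium.
\end{proof}

%======================================================================
\section{Learning from payoffs}

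Theorem~\ref{thm:main} allows biased errors, so it also applies when the gradients are estimated from payoffs by random perturbations \citep{FKM05,BLM18}. The perturbations add to the running length, but they can be made summable.

\begin{corollary}\label{cor:bandit}
Consider a monotone game with $C^2$ payoffs in which each $\X_i$ has nonempty interior. Suppose that players observe only their own payoffs, with errors satisfying \eqref{eq:noise}. Then \eqref{eq:TOG} can be implemented so that the profiles actually played have finite expected total length and converge almost surely to a Nash equilibrium.
\end{corollary}

\begin{proof}
Let $\X_i$ contain the ball with center $o_i$ and radius $\kappa_i>0$. Take $m_n$ as in Corollary~\ref{cor:noise}, and put $\rho_n=1/(n^2m_n)$. Round $n$ now consists of $m_n$ trials. In each trial, player $i$ draws an independent uniform unit vector $w_i\in\R^{d_i}$ and plays the two actions
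\[
(1-\rho_n)X_{i,n}+\rho_n(o_i\pm\kappa_iw_i)
\]
for $\rho_n^{-2}$ stages each, the plus sign first. If $\bar u_i^\pm$ are the mean observed payoffs, the trial returns $d_i(\bar u_i^+-\bar u_i^-)w_i/(2\rho_n\kappa_i)$. By Taylor's formula and the independence of the directions, this vector has conditional mean $v_i(X_n)+O(\rho_n)$ and conditional second moment $O(1)$.

Let $V_{i,n}$ be the mean over the trials. Then $\ex\norm{\xi_n}^2=O(\rho_n^2+1/m_n)=O(1/m_n)$, so $\ex[\Xi^2]<\infty$ and Theorem~\ref{thm:main} applies. The $2m_n$ profiles of round $n$ lie within $\rho_nD$ of $X_n$. They add at most $4D/n^2$ to the length and do not change the limit.
\end{proof}

%======================================================================
\section{Lower bounds}\label{sec:lower}

In this section, a \emph{policy} is any rule that knows $\X$ and $L$ and chooses $X_{n+1}$ after seeing the exact vectors $v(X_1),\dotsc,v(X_n)$. It may be centralized, and it need not have small regret.

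\subsection{Running length}
Let $\ell(\eps)$ be the running length up to the first stage with $\Gap(X_n)<\eps LD^2$, with $\ell(\eps)=\infty$ if there is none. Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} give $\ell(\eps)\le CD\sqrt{\log(2/\eps)}$ for $\eps\le1$, in every monotone game of any dimension. The converse combines the hypercube argument of \citet{FL93} with local smoothing \citep{GN15}.

\begin{theorem}\label{thm:lower-length}
There is an absolute constant $c\in(0,1)$ with the following property. Let $d$ players each have the action set $[-1,1]$. For every policy, randomized or not, the inequality
\[
\ex[\ell(\eps)]\ge D\sqrt d/8
\]
holds
\begin{enumerate}
\item[(a)] with $\eps=c^d$, in some monotone game;
\item[(b)] with $\eps=1/(64d)$, in some concave game with a globally variationally stable equilibrium.
\end{enumerate}
\end{theorem}

Thus the optimal dimension-free length is $\Theta(D\sqrt{\log(1/\eps)})$ in monotone games, and is at least $D/(64\sqrt\eps)$ along a sequence $\eps\to0$ in variationally stable games.

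\begin{proof}
For $\omega\in\{-1,1\}^d$, let $k(x)$ be the first index $k$ with $\omega_kx_k\le1/2$, or $d+1$ if there is none. In each case we construct games indexed by $\omega$, with a common $L$, such that whenever $k(x)\le d$:
\begin{enumerate}
\item[(i)] $v(x)$ does not depend on the signs $\omega_j$ with $j>k(x)$;
\item[(ii)] $\Gap(x)\ge\eps LD^2$.
\end{enumerate}

To see that this suffices, draw $\omega$ uniformly and let $\tau_k=\inf\{n:k(X_n)\ge k\}$. By (ii), the target is not reached before $\tau_{d+1}$, so we may assume that $\tau_{d+1}$ is almost surely finite. By (i), flipping $\omega_k$ changes neither $\tau_k$ nor $X_{\tau_k}$. Hence the $k$-th coordinate of $\omega_kX_{\tau_k}$ is nonpositive with probability at least $1/2$. The same coordinate of $\omega_kX_{\tau_{k+1}}$ exceeds $1/2$. Therefore
\[
\ex[\ell(\eps)]\ge\sum_{k=1}^d\ex\norm{X_{\tau_{k+1}}-X_{\tau_k}}\ge\frac d4=\frac{D\sqrt d}8,
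\]
and the bound holds for at least one $\omega$.

For (a), let
\[
f(x)=\max\Bigl\{0,\ \max_{1\le k\le d}16^{-k}\bigl(\tfrac34-\omega_kx_k\bigr)\Bigr\}.
\]
Let $\varphi$ be the convolution of $f$ with the $d$-fold product of a fixed smooth probability density supported in $[-1/8,1/8]$. Give every player the payoff $-\varphi$. Since $f$ is convex and $1$-Lipschitz, the game is monotone and we may take $L=C\sqrt d$. Suppose that $k=k(x)\le d$. On the cube $x+[-1/8,1/8]^d$, the $k$-th term of $f$ is at least $16^{-k}/8$, while all later terms are at most $16^{-k}\cdot15/128$. This proves (i). Also $\varphi(\omega)=0$, so convexity gives $\Gap(x)\ge\varphi(x)\ge16^{-d}/8$. This proves (ii) for a small absolute $c$.

For (b), let
\[
\psi_k(x)=\max\bigl\{\tfrac12,\min\{1,\omega_1x_1,\dotsc,\omega_kx_k\}\bigr\},
\qquad
v_k=\omega_k(\psi_{k-1}-\psi_k),
\]
where $\psi_0=1$. Each $v_k$ is nonincreasing in $x_k$, so integration in $x_k$ defines a concave game. The field $v$ is continuous and piecewise affine. On each piece, its Jacobian has at most two nonzero entries in each row and column, all equal to $\pm1$, so we may take $L=2$. If $\psi_k<\psi_{k-1}$, then $\omega_kx_k\le\psi_k$. Consequently,
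\[
\ip{v(x)}{\omega-x}\ge\sum_{k=1}^d(\psi_{k-1}-\psi_k)(1-\psi_k)\ge\tfrac12(1-\psi_d)^2.
\]
This is positive for $x\neq\omega$, so $\omega$ is globally variationally stable. If $k(x)\le d$, then $\psi_j=1/2$ for all $j\ge k(x)$. This gives (i), and also $\Gap(x)\ge1/8=LD^2/(64d)$.
\end{proof}

\subsection{Dynamic regret}
We finally show that the factor $\sqrt{\log n}$ in Corollary~\ref{cor:exact} is sharp. The proof runs a classical hard instance for linear equations \citep{Nem92,OX21} at all dyadic horizons at once.

\begin{theorem}\label{thm:lower-gap}
Let $n=2^J$ with $J\ge1$, and let two players each have the unit ball of $\R^{3n}$ as action set. For every deterministic policy, there is a zero-sum game with biaffine payoffs and $L=1$ in which
\[
\sum_{k=2}^n\Gap(X_k)\ge\tfrac14\sqrt{\log_2n}.
\]
\end{theorem}

In such a game the first inequality in \eqref{eq:gap} is an equality, so this is also a lower bound on the total dynamic regret.

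\begin{proof}
Write $X_k=(x_k,y_k)$. Let $(p_{j,l})$ and $(q_{j,l})$ be two orthonormal families, indexed by $1\le j\le J$ and $1\le l\le2^j$, and put $q_{j,2^j+1}=0$. Define
\[
A=\frac12\sum_{j,l}(q_{j,l}-q_{j,l+1})\,p_{j,l}^{\top},
\qquad
x^*=\sum_{j,l}(J2^j)^{-1/2}p_{j,l}.
\]
Then $\norm A\le1$ and $\norm{x^*}=1$, and $Ax^*$ depends only on the vectors $q_{j,1}$. Let $u_2=-u_1=\ip{y}{A(x-x^*)}$. Considering the deviation of player $1$ to $x^*$, we see that $\Gap(x,y)\ge\norm{A(x-x^*)}$.

We choose the two families as the policy runs. Fix the $q_{j,1}$ at the outset. Once $X_k$ has been played, choose the vectors $p_{j,k}$ orthogonal to $x_1,\dotsc,x_k$, and the vectors $q_{j,k+1}$ orthogonal to $y_1,\dotsc,y_k$. There is room to do so, since each family has fewer than $2n$ members. The feedback $v(X_k)=(-A^\top y_k,A(x_k-x^*))$ involves only vectors that have already been chosen. All answers are therefore consistent with the final game.

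Now let $2^{j-1}<k\le2^j$ and $q=\sum_lq_{j,l}$. Then $A^\top q=p_{j,2^j}/2$ is orthogonal to $x_k$, so
\[
\Gap(X_k)\ge\frac{|\ip{q}{A(x_k-x^*)}|}{\norm q}=\frac{2^{-j}}{2\sqrt J}.
\]
Each of the $J$ dyadic blocks thus contributes at least $1/(4\sqrt J)$.
\end{proof}

%======================================================================
\section{Discussion}

Our bounds are sharp in the dimension-free regime, but not in their dependence on the dimension. The worst-case total length in monotone games lies between a multiple of $D\sqrt d$ and a multiple of $DK_d$. The large constant comes from Lemma~\ref{lem:curves}; the rest of the proof loses only a polynomial factor. We do not know whether players who see only their own gradients can achieve a polynomial bound.

We have also not settled the case of variational stability in a fixed dimension. Our proof uses monotonicity in Lemma~\ref{lem:tracking} and in \eqref{eq:approx}, and Theorem~\ref{thm:lower-length} shows that the dimension-free bound fails without it. A planner with exact gradients can still achieve length $O(dD)$, by playing the Steiner point of the set $\{p\in\X:\ip{v(X_k)}{p-X_k}\ge0\text{ for }k<n\}$ \citep{BKLLS20}. These sets contain the stable equilibrium $x^*$. The limit $\bar x$ of play lies in the relative interior of their intersection, so $\ip{v(\bar x)}{x^*-\bar x}=0$ and $\bar x=x^*$. Whether individual players can match this is open.

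Finally, \eqref{eq:TOG} uses Euclidean projections and a common round counter. It would be useful to extend the result to general regularizers and to players who update at different times.

%======================================================================
\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:DA}]
Here $v(x)=(x_2-x_1^3,\,-x_1-x_2^3)$ and $\ip{v(x)}{x}=-x_1^4-x_2^4$. Suppose that $\ell_\infty<\infty$ and that $X_n\ne0$ for all $n$. Then $X_n$ has a limit $\bar x$, and $y_n/\sum_{k<n}\gamma_k\to v(\bar x)$. Since $\ip{y_n}{X_n}\ge h(X_n)-h(0)$ is bounded below, we get $\ip{v(\bar x)}{\bar x}\ge0$. Hence $\bar x=0$.

For large $n$ we thus have $y_n=\nabla h(X_n)$ and $\norm{v(X_n)}\ge\norm{X_n}/2$. As $\nabla h$ is Lipschitz near $0$, the sequence $y_n$ has finite length too, so $\sum_n\gamma_n\norm{X_n}<\infty$.

Let $h^*$ be the convex conjugate of $h$ on $\X$, and consider the Fenchel coupling
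\[
F_n=h(0)+h^*(y_n)=h(0)-h(X_n)+\ip{y_n}{X_n}.
\]
It tends to $0$. If $h$ is $\kappa$-strongly convex, then $F_n\ge\frac\kappa2\norm{X_n}^2>0$. Since $h^*$ is convex and $\nabla h^*(y_n)=X_n$,
\[
F_{n+1}\ge F_n-\gamma_n\norm{X_n}^4\ge F_n\bigl(1-2\gamma_n\norm{X_n}^2/\kappa\bigr).
\]
The terms $\gamma_n\norm{X_n}^2$ are summable, so $F_n$ stays bounded away from $0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Expanding the squares and using $\beta_n\le1/2$, we get
\[
\norm{B_n-p}^2+\norm{Z_{n+1}-p}^2=H_n(p)-2\beta_n(1-\beta_n)\norm{U_n}^2\le H_n(p)-\beta_n\norm{U_n}^2.
\]
The optimality conditions for the two projections, tested at $p$ and at $Y_{n+1}$ respectively, give
\begin{align*}
\norm{Y_{n+1}-p}^2&\le\norm{B_n-p}^2-\norm{Y_{n+1}-B_n}^2+2\gamma_n\ip{V_{n+1}}{Y_{n+1}-p},\\
\norm{Y_{n+1}-B_n}^2&\ge\norm{Y_{n+1}-X_{n+1}}^2+\norm{X_{n+1}-B_n}^2+2\gamma_n\ip{V_n}{Y_{n+1}-X_{n+1}}.
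\end{align*}
Combine these three inequalities with
\[
2\gamma_n\ip{V_{n+1}-V_n}{Y_{n+1}-X_{n+1}}\le2\gamma_n^2\norm{V_{n+1}-V_n}^2+\tfrac12\norm{Y_{n+1}-X_{n+1}}^2.
\]
The same computation applies in each factor $\X_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curves}]
Fix $i$ with $\Delta_i=\norm{q_{i+1}-q_i}>0$. For $j>i+1$, the triangle inequality and \eqref{eq:curves} give $\Delta_i\le2\norm{q_j-q_i}+\Delta_i/2$. Hence $\norm{q_j-q_i}\ge\Delta_i/4$ for all $j>i$.

Let $w_j=(q_j-q_i)/\norm{q_j-q_i}$. For $i<k<j$, we have
\[
\norm{q_j-q_k}\ge\ip{q_j-q_k}{w_j}=\norm{q_j-q_i}-\norm{q_k-q_i}\ip{w_k}{w_j},
\]
so \eqref{eq:curves} implies $\ip{w_k}{w_j}\ge-1/(2d)$. Let $w$ be the point of least norm in the convex hull of the $w_j$. By Carath\'eodory's theorem, it is a convex combination of at most $d+1$ of them, and so
\[
\norm w^2\ge\Bigl(1+\frac1{2d}\Bigr)\frac1{d+1}-\frac1{2d}=\frac1{2(d+1)}.
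\]
With $\rho=1/(4\sqrt d)$, it follows that $\ip{w/\norm w}{w_j}\ge\norm w\ge2\rho$ for all $j>i$.

Take a $\rho$-net $\mathcal S$ of the unit sphere with at most $(3/\rho)^d$ elements, the same for all $i$. Some $\nu\in\mathcal S$ satisfies $\ip{\nu}{q_j-q_i}\ge\rho\Delta_i/4$ for all $j>i$. Each term of
\[
\Psi_i=\sum_{\nu\in\mathcal S}\min_{j\ge i}\ip{\nu}{q_j}
\]
is nondecreasing in $i$, so $\Psi_{i+1}-\Psi_i\ge\rho\Delta_i/4$. This also holds if $\Delta_i=0$. Since $\Psi_J-\Psi_1\le(3/\rho)^dD$, the claim follows.
\end{proof}

%======================================================================
\end{document}
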